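# Execution Delay Forces Smooth Fit: Optimal Regularity in Impulse Control with Measurable Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study impulse control of a uniformly elliptic diffusion with bounded $C^{1,1}$ coefficients. Orders are executed after a delay $\Delta>0$, must be at least $h\ge0$ apart, and may be placed while others are pending. The rewards are bounded Borel functions and the impulse map is Borel. If $h=0$ we require a fixed cost or, on an infinite horizon, a state-independent cost. We prove that between orders and executions the value function is locally Lipschitz in time and, up to a potential of the running reward, $C^{1,1}$ in the state, unless the time to maturity equals $k\Delta+mh$ for integers $k\ge1$, $m\ge0$. Away from these dates it is a strong solution of the quasi-variational inequality and satisfies smooth fit. It need not be $C^2$, and for $h\le\Delta$ each exceptional date is singular in some example. For an infinite horizon and $h>0$ we also prove that time discretization converges with order $1$, and with order at least $1/2$ for every Feller process with an analytic semigroup.

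**Keywords:** impulse control, execution delay, decision lag, smooth fit, measurable data, coupling, time change

## 1. Introduction

In inventory management, investment and trading, an order takes effect some time after it is placed. Impulse control with such a delay goes back to Robin [19]. Bar-Ilan and Sulem [3], Øksendal and Sulem [16], and Bayraktar and Egami [5] solved problems with one pending order or with special dynamics. Bruder and Pham [8] allowed several pending orders for a general diffusion. They took the delay $\Delta$ to be a multiple of the decision lag $h$ and characterized the value functions as viscosity solutions.

Palczewski and Stettner [17] removed the relation between $\Delta$ and $h$ and treated weak Feller processes. For continuous data, $h>0$ and a finite horizon, they constructed optimal strategies and proved that the value functions are piecewise continuous. With an order allowed immediately, jumps can occur only when the time to maturity is $\Delta+mh$. They proposed their results as a starting point for finer smoothness questions, and left the cases $h=0$ and $T=\infty$ open. Later work covers a lag without delay [15], actions chosen at execution [13], convergence of discretizations [4], and random delays [6]. The last paper discusses smooth fit under additional smoothness assumptions on the data.

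Differentiability is better understood in two neighbouring problems. Without delay, Guo and Wu [12] and Chen and Guo [9] proved Sobolev regularity for impulses that translate the state, under regularity and structural assumptions on the costs. For continuous controls acting with delay on linear equations with additive noise, Gozzi and Masiero [11] obtained differentiability from a smoothing property of a Gaussian semigroup. We know of no such result for general impulses with several pending orders.

We show that for elliptic diffusions the delay alone produces the best possible regularity, with no continuity of the rewards or of the impulse map. Under assumptions (A1)–(A3) below, Theorem 4.1 gives
$$|\partial_t v|+|D_x^2(v-F)|\le \frac{C(1+n)}{\rho(t)}.$$
Here $n$ is the number of pending orders and $F$ is a potential of the running reward. The number $\rho(t)$ is, up to truncation, the distance from $t$ to the last pending order, the next execution, the maturity $T$ and the set of *resonant dates*
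$$\mathcal R=\{T-k\Delta-mh:\ k\ge1,\ m\ge0\}.$$
The theorem covers $T=\infty$, where $\mathcal R$ is empty. Under a condition on the costs it also covers $h=0$, where the number of pending orders is unbounded. Without delay, the same data can give a discontinuous value function.

The dates with $k\ge2$ do not appear in [17]. They arise because an impulse at time $s+\Delta$ can react to the state at time $s$. A chain of $k$ such reactions and $m$ lags fits into the remaining time exactly when $T-t\ge k\Delta+mh$. For $h\le\Delta$, Theorem 4.4 shows that each of these dates can be singular even with Lipschitz data.

If only one order can be pending, smoothing is easy to see: the obstacle is obtained by running the transition semigroup for time $\Delta$. With several pending orders this argument fails, because the controller keeps observing and ordering during the delay. We therefore transform whole strategies. Every execution is known in advance, so a perturbed process can be steered to meet the original one just before it. Both processes then receive the impulse in the same state, and the regularity of the data plays no role.

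The steering is a coupling by change of measure in the spirit of Arnaudon, Thalmaier and Wang [1] and Wang [20]. Time changes, and the passage from one-sided to two-sided bounds on second derivatives, are classical tools of Krylov [14]. The new ingredients are a rescheduling of all executions at a cost that does not depend on their spacing, and a time change that respects both the delay and the lag.

Section 2 describes the model, and Section 3 constructs the couplings. Section 4 proves the regularity theorem and its sharpness. Section 5 applies the method to discrete-time approximation.

## 2. Properties of the controlled process

Let $E=\mathbb R^d\times I$, where $I$ is a Borel space of *modes*, possibly a single point. Between impulses the mode $y$ of the process $Z=(X,y)$ is constant and
$$dX=b(X,y)\,ds+\sigma(X,y)\,dB,$$
where $B$ is a $d$-dimensional Brownian motion. We write $P_s$ for the semigroup and $L$ for the generator, and usually suppress $y$. An action $\xi$ from a Borel space $\Theta$ moves $z$ to $\Gamma(z,\xi)$ and earns $c(z,\xi)$. Since impulses may change the mode, optimal switching is included.

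Fix $\Delta>0$, $h\ge0$, $\alpha\ge0$ and $T\in(0,\infty]$. We assume:

(A1) The Borel functions $b,\sigma,\sigma^{-1}$ are bounded. The derivatives $D_xb$ and $D_x\sigma$ are bounded and Lipschitz in $x$, uniformly in the mode.

(A2) The functions $f,g:E\to\mathbb R$ and $c:E\times\Theta\to\mathbb R$ are bounded and Borel, and $\Gamma$ is Borel. If $T=\infty$, then $\alpha>0$ and $g=0$.

(A3) One of the following holds:

- (a) $h>0$;
- (b) $h=0$ and $c\le-c_0<0$;
- (c) $h=0$, $T=\infty$, and $c=c(\xi)\le0$ does not depend on the state.

Constants $C$ depend only on $d,\Delta,h,\alpha,T,c_0$ and the bounds in (A1)–(A2).

A *queue* $q=(r;(p_1,\eta_1),\dots,(p_n,\eta_n))$ consists of the earliest date $r$ for a new order and $n\ge0$ pending actions $\eta_j$ with execution dates $p_j$. We consider pairs $(t,q)$ with
$$0\le t<T,\qquad t<p_1\le\dots\le p_n\le (t+\Delta)\wedge T.$$
When $n=0$, all terms involving the $p_j$ are omitted.

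We use the usual weak formulation. A *strategy* at $(t,q)$ consists of a filtered probability space satisfying the usual conditions, a Brownian motion $B$, stopping times $\tau_i$ and $\mathcal F_{\tau_i}$-measurable actions $\xi_i$, such that
$$\tau_1\ge t\vee r,\qquad \tau_{i+1}\ge\tau_i+h,\qquad \tau_i\in[t,T-\Delta]\cup\{\infty\},\qquad \tau_i\to\infty.$$
The $i$-th order is executed at $e_i=\tau_i+\Delta$. Orders with the same date are executed in the sequence in which they were placed. We write $Z^-(s)$ and $Z(s)$ for the state before and after all executions at date $s$. The functional is
$$J=\mathbb E\Big\{\int_t^Te^{-\alpha(s-t)}f(Z(s))\,ds+e^{-\alpha(T-t)}g(Z(T))+\sum e^{-\alpha(e-t)}c(z_e,\xi_e)\Big\},\qquad Z(t)=z.$$
The sum runs over all pending and new orders, with $e$, $\xi_e$ and $z_e$ denoting the date, the action and the state to which it is applied. The value function $v(t,z,q)$ is the supremum of $J$. Clearly $|v|\le C(1+n)$.

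For $r\le t\le T-\Delta$ put
$$Mv(t,z,q)=\sup_{\xi\in\Theta}v\big(t,z,(t+h;(p_1,\eta_1),\dots,(p_n,\eta_n),(t+\Delta,\xi))\big),$$
and put $Mv=-\infty$ for other $t$. Then $v\ge Mv$. Finally, let
$$\Phi_a=\int_0^ae^{-\alpha s}P_sf\,ds,\qquad F=\Phi_1.$$

We use the following facts from linear theory [2, 14]. The transition density of $X$ has two-sided Gaussian bounds for times up to $1$. For each mode, $F\in W^{2,p}_{\rm loc}$ for all $p<\infty$, its gradient is bounded, and $(L-\alpha)F=e^{-\alpha}P_1f-f$. If $f$ is uniformly Hölder continuous in $x$, Schauder's estimates show that $D^2F$ is bounded. Itô's formula holds for functions that belong to the parabolic Sobolev spaces $W^{1,2}_{p,\rm loc}$ for all $p<\infty$.

Put $\bar c=1$ in cases (a) and (b) of (A3), and $\bar c=|c|$ in case (c). Define
$$A=\sum_iA_i,\qquad A_i=1_{\{\tau_i<\infty\}}e^{-\alpha(e_i-t)}\bar c(\xi_i).$$

**LEMMA 2.1** *In the definition of $v$ it suffices to consider strategies with $\mathbb EA^4\le C$.*

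***Proof.*** In case (a), $A$ is bounded. In the other cases $c\le-c_0\bar c$, where $c_0=1$ in case (c), and we may assume $\mathbb EA<\infty$. Let
$$K=\frac2{c_0}\Big(\|f\|\int_0^Te^{-\alpha s}ds+\|g\|\Big),\qquad \Psi_i=\mathbb E\Big\{\sum_{j\ge i}A_j\,\Big|\,\mathcal F_{\tau_i}\Big\},\qquad \nu=\min\{i:\Psi_i>K\}.$$
Omit all orders with $i\ge\nu$. The result is a strategy, since $\{\nu\le i\}\in\mathcal F_{\tau_i}$. The rewards of the earlier impulses are unchanged, so $J$ increases by at least $c_0\sum_i\mathbb E\{1_{\{\nu=i\}}(\Psi_i-K)\}\ge0$.

The variables $\tilde A_i=A_i1_{\{i<\nu\}}$ are $\mathcal F_{\tau_i}$-measurable and satisfy $\mathbb E\{\sum_{j\ge i}\tilde A_j|\mathcal F_{\tau_i}\}\le K$. As in the classical energy inequality, successive conditioning gives
$$\mathbb E\Big(\sum_i\tilde A_i\Big)^4\le24\,\mathbb E\sum_{i_1\le i_2\le i_3\le i_4}\tilde A_{i_1}\tilde A_{i_2}\tilde A_{i_3}\tilde A_{i_4}\le24K^4.\qquad■$$

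A *partition* for a strategy is a sequence of stopping times $t=s_0<s_1<\dots\to\infty$ that contains all execution dates and $T$, if finite, and whose *gaps* $a_k=s_{k+1}-s_k\le2$ are $\mathcal F_{s_k}$-measurable.

For $\ell\le\Delta\wedge1$, the points of $t+\ell\mathbb N$, the execution dates and $T$ form a partition, because every execution in $(s_k,s_k+\ell]$ has been ordered by time $s_k$. We call it the *standard partition of mesh $\ell$*. Its existence is the basic consequence of the delay.

For any partition, conditioning on $\mathcal F_{s_k}$ gives
$$J=\mathbb ER,\qquad R=\sum_ke^{-\alpha(s_k-t)}\big(1_{\{s_k<T\}}\Phi_{a_k}(Z(s_k))+\gamma_k\big),\qquad |R|\le C(1+n+A),\tag{1}$$
where $\gamma_k$ is the sum of the impulse and terminal rewards collected at $s_k$. Thus $R$ depends on the path only through the states $Z^-(s_k)$.

We also need the dynamic programming principle up to the first order.

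**LEMMA 2.2** *Let $t<t'<p_1\wedge T\wedge(t+\Delta)$ and $\delta=t'-t$. Then*
$$v(t,z,q)\ge\Phi_\delta(z)+e^{-\alpha\delta}P_\delta v(t',\cdot,q)(z).\tag{2}$$
*For every strategy, with $\vartheta=\tau_1\wedge t'$,*
$$J\le\mathbb E\Big\{\int_t^\vartheta e^{-\alpha(s-t)}f(Z(s))ds+e^{-\alpha(\vartheta-t)}\big(1_{\{\tau_1<t'\}}Mv+1_{\{\tau_1\ge t'\}}v\big)(\vartheta,Z(\vartheta),q)\Big\}.\tag{3}$$

***Proof.*** The functional depends only on the law of $(B,(\tau_i,\xi_i))$, a probability measure on a Borel space, and it is a Borel function of this law and of $(t,z,q)$. The laws of strategies are described by countably many Borel conditions: the constraints on the $\tau_i$ and the independence of the increments of $B$ from the past. By [7, Propositions 7.47 and 7.50], $v$ and $Mv$ are upper semianalytic and $\varepsilon$-optimal laws have universally measurable selections. Waiting until $t'$ and then following such a selection gives (2).

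For (3), condition on the path up to $\vartheta$ and on the first order if $\tau_1<t'$. Almost surely the conditional law of the remainder is that of a strategy at time $\vartheta$. Its queue is $q$, extended by the first order if $\tau_1<t'$. ■

## 3. Changing the initial state and the execution dates

### 3.1. Steering within a gap

Consider an interval of length $a\le1$ with no execution in its interior. We denote it by $[0,a]$, and $X(a)$ means the position before any impulse. The next lemma also holds conditionally at a stopping time at which $a$ and $w$ are known.

**LEMMA 3.1** *For $w\in\mathbb R^d$ there are progressively measurable processes $Y^w$ and $\beta^w$ with*
$$dY^w=b(Y^w)ds+\sigma(Y^w)(dB+\beta^wds),\qquad Y^w(0)=X(0)+w,\qquad Y^w(a)=X(a),$$
*such that, for every $p<\infty$,*
$$\Big\|\int_0^a|\beta^w|^2ds\Big\|_p\le C_p\frac{|w|^2}a,\qquad \Big\|\int_0^a|\beta^w+\beta^{-w}|^2ds\Big\|_p\le C_p\frac{|w|^4}a.\tag{4}$$

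***Proof.*** Let $\lambda(s)=1-s/a$ and solve
$$dV^w=\frac{b(X+\lambda V^w)-b(X)}\lambda\,ds+\frac{\sigma(X+\lambda V^w)-\sigma(X)}\lambda\,dB,\qquad V^w(0)=w.$$
The coefficients vanish at $V^w=0$ and are Lipschitz in $V^w$, uniformly in $s<a$. Hence $\|\sup|V^w|\|_p\le C_p|w|$. The processes
$$Y^w=X+\lambda V^w,\qquad \beta^w=-a^{-1}\sigma(Y^w)^{-1}V^w$$
satisfy the equation and the first bound.

Put $U=V^w+V^{-w}$ and $G=|V^w|^2+|V^{-w}|^2$. By Taylor's formula, the drift and diffusion coefficients of $U$ are bounded by $C(|U|+G)$. Since $U(0)=0$, the Burkholder–Davis–Gundy and Gronwall inequalities give $\|\sup|U|\|_p\le C_p|w|^2$. The function $\sigma^{-1}$ is bounded and Lipschitz, so $|\beta^w+\beta^{-w}|\le Ca^{-1}(|U|+G)$. This gives the second bound. ■

We always stop a drift $\beta$ so that $\int|\beta|^2ds\le1$. The Girsanov density
$$D_s=\exp\Big(-\int_t^s\beta\,dB-\frac12\int_t^s|\beta|^2du\Big)$$
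then satisfies $\|\sup_sD_s\|_p\le C_p$, and $B+\int\beta\,ds$ is a Brownian motion under the equivalent measure $D_\infty\mathbb P$. Since $dD=-D\beta\,dB$, the Burkholder–Davis–Gundy and Hölder inequalities give
$$\|D_s-1\|_{4/3}\le C\Big(\mathbb E\int_t^s|\beta|^2du\Big)^{1/2}.\tag{5}$$

### 3.2. Rescheduling a strategy

Take a strategy and a partition with $a_k\le1$. We wish to move $s_k$ to $s_k'=s_k+\psi_k$. Assume that $\psi_0$ is deterministic, that $\psi_{k+1}$ is $\mathcal F_{s_k}$-measurable, and that
$$\theta_k=\frac{\psi_{k+1}-\psi_k}{a_k}\in\Big[-\frac14,\frac14\Big].$$
Let $\iota$ be the continuous function with $\iota(t)=s_0'$ whose slope is $1+2\theta_k$ on the first half of $[s_k,s_{k+1}]$ and $1$ on the second half. Then $\iota(s_k)=s'_k$ and
$$\iota(s)-s\le\psi_k\vee\psi_{k+1},\qquad s\in[s_k,s_{k+1}].\tag{6}$$

The process $\iota$ is adapted and strictly increasing. Put $\mathcal G_u=\mathcal F_{\iota^{-1}(u)}$. If $\tau$ is an $(\mathcal F_s)$-stopping time, then $\iota(\tau)$ is a $(\mathcal G_u)$-stopping time and $\mathcal F_\tau\subset\mathcal G_{\iota(\tau)}$. For $S\le\infty$ let
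$$\kappa_S^2=\mathbb E\sum_k1_{\{s_k<S\}}\theta_k^2.$$

**PROPOSITION 3.2** *There are a measure $\mathbb Q=D_\infty\mathbb P$ of the above form, a $(\mathcal G_u)$-Brownian motion $W$ under $\mathbb Q$, and an $(\mathcal F_s)$-stopping time $\zeta$ with the following properties.*

*i) Let $Z'$ start from $z$ at time $s_0'$, be driven by $W$, and receive at $s'_k$ the actions that $Z$ receives at $s_k$. Then $Z'^-(s_k')=Z^-(s_k)$ on $\{s_k<\zeta\}$.*

*ii) For every $S\le\infty$,*
$$\|D_S-1\|_{4/3}+\mathbb P(\zeta\le S,\ \zeta<\infty)^{1/2}\le C\kappa_S.$$

***Proof.*** We construct a process $Y$ on each gap, with the mode of $Z(s_k)$ and with $Y(s_k)=X(s_k)$. On the first half of the gap put $\beta=0$ and solve
$$dY=(1+2\theta_k)\,b(Y)\,ds+\sqrt{1+2\theta_k}\,\sigma(Y)\,dB.$$
Let $w_k$ be the difference $Y-X$ at the midpoint. The coefficients are bounded and Lipschitz, so Gronwall's inequality gives $\mathbb E\{|w_k|^2|\mathcal F_{s_k}\}\le C\theta_k^2a_k$.

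On the second half apply Lemma 3.1 with $w=w_k$. Then $Y$ ends the gap at $X^-(s_{k+1})$, and
$$\mathbb E\Big\{\int_{s_k}^{s_{k+1}}|\beta|^2ds\,\Big|\,\mathcal F_{s_k}\Big\}\le C\theta_k^2.$$
The length of the gap has cancelled. Summing gives $\mathbb E\int_t^S|\beta|^2ds\le C\kappa_S^2$.

Let $\zeta$ be the first time at which $\int_t^s|\beta|^2du=1$, and define $D$ with the drift $\beta1_{[t,\zeta]}$. Assertion (ii) follows from (5) and Markov's inequality. By Lévy's theorem,
$$W(u)=\int_t^{\iota^{-1}(u)}\sqrt{\iota'(s)}\,\big(dB+1_{\{s\le\zeta\}}\beta\,ds\big)$$
is a $(\mathcal G_u)$-Brownian motion under $\mathbb Q$. On each $[s_k',s_{k+1}')$, up to time $\iota(\zeta)$, the process $Y\circ\iota^{-1}$ solves the uncontrolled equation driven by $W$. Pathwise uniqueness and induction on $k$ give (i). ■

The new executions can be produced by orders with delay $\Delta'$ provided that
$$\tau_i':=\iota(e_i)-\Delta'\ \text{ is }\mathcal F_{\tau_i}\text{-measurable and }\ \tau_i'\ge\iota(\tau_i).\tag{7}$$
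Indeed, $\tau_i'$ is then a $(\mathcal G_u)$-stopping time and $\xi_i$ is $\mathcal G_{\tau_i'}$-measurable. The dates $s_k'$ form a partition for the new strategy, so its functional is $J'=\mathbb E\{D_\infty R'\}$, with $R'$ defined as in (1).

## 4. Regularity of the value function

Fix a queue $q$ with $n$ pending orders. Recall that $\mathcal R=\emptyset$ if $T=\infty$. Put
$$\mathcal T=\{t\in(0,T):\ p_n-\Delta<t<p_1\}\setminus\mathcal R,$$
$$\rho(t)=1\wedge\Delta\wedge\operatorname{dist}\big(t,\ \mathcal R\cup\{p_n-\Delta,\ p_1,\ T\}\big).$$

**THEOREM 4.1** *Assume (A1)–(A3). For each mode, regard $v$ as a function of $(t,x)\in\mathcal T\times\mathbb R^d$.*

*i) The function $v$ is locally Lipschitz in $t$, the function $v(t,\cdot)-F$ is $C^{1,1}$ for every $t\in\mathcal T$, and*
$$|\partial_tv|+|D_x^2(v-F)|\le\frac{C(1+n)}{\rho(t)}\qquad\text{a.e.}$$
*In particular, $v$ is $C^1$ in $x$ and belongs to $W^{1,2}_{p,\rm loc}$ for all $p<\infty$. If $f$ is uniformly Hölder continuous in $x$, then $v(t,\cdot)$ is itself $C^{1,1}$.*

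*ii) Almost everywhere in $\mathcal T\times\mathbb R^d$,*
$$\min\big(\alpha v-\partial_tv-Lv-f,\ v-Mv\big)=0.$$

*iii) At every point of $\mathcal T\times\mathbb R^d$ where $v=Mv$, the function $Mv$ is differentiable in $x$ and $D_xMv=D_xv$.*

We first prove one-sided estimates in space and in time. Inequality (2) will supply the opposite bounds.

### 4.1. Semiconvexity in the state

**PROPOSITION 4.2** *For any pair $(t,q)$, let $a=1\wedge\Delta\wedge(p_1-t)\wedge(T-t)$ and $u=v(t,\cdot,q)-F$. Then*
$$u(x+w)+u(x-w)-2u(x)\ge-\frac{C(1+n)}a|w|^2.$$
*The same holds for $Mv(t,\cdot,q)-F$ if $r\le t\le T-\Delta$.*

***Proof.*** Take a strategy as in Lemma 2.1, started from $x$, and its standard partition of mesh $a$. The first gap is $[t,t+a]$. Apply Lemma 3.1 on this gap with $\pm w$, and let
$$H=\Big\{\int_t^{t+a}\big(|\beta^w|^2+|\beta^{-w}|^2\big)ds<1\Big\}.$$
By (4), $\mathbb P(H^c)^{1/2}\le C|w|^2/a$. Stop both drifts when this integral reaches $1$, set them to zero after $t+a$, and let $D^\pm$ be the resulting densities. Put $\Lambda^\pm=\log D^\pm$. By (4),
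$$\|\Lambda^\pm\|_8\le C|w|/\sqrt a,\qquad\|\Lambda^++\Lambda^-\|_2\le C|w|^2/a.$$
Since $|e^\Lambda-1-\Lambda|\le\Lambda^2(1+e^\Lambda)$, it follows that
$$\|D^++D^--2\|_2\le C|w|^2/a.\tag{8}$$

Under $D^\pm\mathbb P$, with the shifted Brownian motion, the same orders $(\tau_i,\xi_i)$ form a strategy. Start it from $x\pm w$. On $H$, its controlled process reaches $Z^-(t+a)$ at time $t+a$ and coincides with $Z$ afterwards.

Let $\hat R$ and $\hat R^\pm$ be the three rewards (1) without their first terms $\Phi_a(x)$ and $\Phi_a(x\pm w)$. They agree on $H$ and are bounded by $C(1+n+A)$. By (8) and Hölder's inequality,
$$\big|\mathbb E\{D^+\hat R^++D^-\hat R^--2\hat R\}\big|\le C(1+n)\big(\|D^++D^--2\|_2+\mathbb P(H^c)^{1/2}\big)\le \frac{C(1+n)}a|w|^2.$$
We have $(v-\Phi_a)(x\pm w)\ge\mathbb E\{D^\pm\hat R^\pm\}$. Taking the supremum over strategies proves the assertion with $\Phi_a$ in place of $F$.

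The same computation, applied to $\varphi(Z^-(t+a))$ for a bounded Borel function $\varphi$, bounds the absolute second differences of $P_a\varphi$ by $C\|\varphi\||w|^2/a$. Since $F-\Phi_a=e^{-\alpha a}P_a\Phi_{1-a}$, we may replace $\Phi_a$ by $F$.

Finally, $Mv$ is a supremum of value functions with $n+1$ pending orders and the same $a$. ■

A locally bounded midpoint convex function is convex. Hence $v-F$ and $Mv-F$ are semiconvex in $x$. Being bounded, they are also Lipschitz in $x$, with constant $C(1+n)/\sqrt a$.

### 4.2. Postponing the start

**PROPOSITION 4.3** *Let $t\in\mathcal T$, $\rho=\rho(t)$ and $0<\varepsilon\le\rho/32$. Then*
$$v(t+\varepsilon,z,q)\ge v(t,z,q)-C(1+n)\,\varepsilon/\rho.$$
*The same holds for $Mv$ if $r\le t<T-\Delta$.*

***Proof.*** We move each partition date $s$ to $s+\varepsilon\chi(s)$. The shift must move $t$, fix $T$ and the pending dates, and shorten neither the delay nor the lag.

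Step 1. Let $\langle x\rangle=(x\vee0)\wedge1$ and $\mathcal S=\{k\Delta+mh:k,m\ge0\}$. For $s\in[t,T]$ define
$$\chi_1(s)=\Big\langle1-\frac{4(s-t)}\rho\Big\rangle,\qquad\chi_2(s)=\Big\langle1-\frac{4(t+\Delta-s)}\rho\Big\rangle,\qquad\chi_3(s)=\Big\langle\frac{4\phi(s)}\rho\Big\rangle,$$
where
$$\phi(s)=\operatorname{dist}(T-s,\mathcal S)-\frac{\rho\,(T-s)}{4T}.$$
Put $\chi=\chi_1\vee(\chi_2\wedge\chi_3)$ on $[t,T]$ and $\chi=0$ after $T$. Let $\ell=\frac\rho4\wedge\frac{\rho\Delta}{8T}$. If $T=\infty$, take $\chi_3=1$ and $\ell=\rho/4$ instead. We claim:

- (a) $\chi(t)=1$, $\chi(T)=0$ if $T<\infty$, and $\chi=0$ within distance $\ell$ of every $p_j$. If $t+\Delta<T$, then $\chi(t+\Delta)=1$.
- (b) $\chi(u)\le\chi(s+\Delta)$ whenever $t\le s\le T-\Delta$, $u\ge t$ and $|u-s|\le\ell$.
- (c) $\chi(s)\le\chi(s+h)$ whenever $t+\Delta\le s\le T-h$.
- (d) $\chi$ is $8/\rho$-Lipschitz and locally constant outside at most $C$ intervals of length $\rho$. If $T=\infty$, it is constant on $[t+\Delta,\infty)$.

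For $T=\infty$ these claims are immediate, since $p_j\in[t+\rho,t+\Delta-\rho]$.

Let $T<\infty$. The function $\phi$ is $2$-Lipschitz, $\phi(T)=0$, and $\chi_3(s)=1$ when $\operatorname{dist}(T-s,\mathcal S)\ge\rho/2$. As $\mathcal S\cap[0,T+1]$ is finite, this proves (d). Moreover, $\operatorname{dist}(T-t-\Delta,\mathcal S)=\operatorname{dist}(t,\mathcal R)\ge\rho$, so
$$\chi_3(s)=1\quad\text{for }|s-t-\Delta|\le\rho/2.\tag{9}$$
Together with $p_j\in[t+\rho,t+\Delta-\rho]$ and $T\ge t+\rho$, this gives (a).

The inclusions $\mathcal S+h\subset\mathcal S$ and $\mathcal S+\Delta\subset\mathcal S$ imply
$$\phi(s+h)\ge\phi(s),\qquad\phi(s+\Delta)\ge\phi(s)+\frac{\rho\Delta}{4T}\ge\phi(s)+2\ell.$$
Since $\chi=\chi_3$ on $[t+\Delta,T]$, the first inequality proves (c). For (b), suppose first that $u\le t+\rho/4$. Then $s\le t+\rho/2$, and $\chi(s+\Delta)=1$ by (9). Otherwise $\chi_1(u)=0$, and the second inequality gives $\chi(u)\le\chi_3(u)\le\chi_3(s+\Delta)$.

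Step 2. Take a strategy as in Lemma 2.1 and its standard partition of mesh $\ell$. Apply Proposition 3.2 with $\psi_k=\varepsilon\chi(s_k)$. By (d), $|\theta_k|\le8\varepsilon/\rho\le1/4$.

With $\Delta'=\Delta$, the new ordering times are $\tau_i'=\tau_i+\varepsilon\chi(\tau_i+\Delta)$. They satisfy (7), by (6) and (b). They respect the lag by (c), because $s+\varepsilon\chi(s)$ is increasing. Also $\tau_1'\ge\tau_1\ge r$. By (a), the pending dates and $T$ are fixed and $s_0'=t+\varepsilon$. We have therefore obtained a strategy at $(t+\varepsilon,q)$.

Step 3. We count the gaps with $\theta_k\ne0$ by their left endpoints. By (a), none of these is a pending date. By (d) and $\ell\ge\rho/C$, at most $C$ of them are grid points. If $T=\infty$, none is a new execution date. If $T<\infty$, there are at most $e^{\alpha T}A$ new executions in all. Hence
$$\kappa_\infty\le C\varepsilon/\rho.$$

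On $\{\zeta=\infty\}$ the rewards $R$ and $R'$ are computed from the same states and actions. The discount factors differ by a factor $1+O(\varepsilon)$. Furthermore $|\Phi_{a'}-\Phi_a|\le\|f\||a'-a|$, and $\sum_k|\psi_{k+1}-\psi_k|\le C\varepsilon$ by (d). Thus
$$|R'-R|\le C(1+n+A)\big(\varepsilon+1_{\{\zeta<\infty\}}\big).$$
By Proposition 3.2(ii) and Hölder's inequality,
$$|J'-J|\le\|D_\infty-1\|_{4/3}\|R\|_4+\mathbb E\{D_\infty|R'-R|\}\le C(1+n)\,\varepsilon/\rho.$$
This proves the assertion for $v$.

For $Mv$, use strategies with $\tau_1=t$ and a deterministic $\xi_1$, and apply Lemma 2.1 to the later orders only. By (a), the new strategy has $\tau_1'=t+\varepsilon$. ■

### 4.3. Proof of the main theorem

***Proof of Theorem 4.1.*** (i) Fix $t\in\mathcal T$. Put $u=v-F$ and $K=C(1+n)/\rho(t)$, with $C$ large, and let $\delta\le\rho(t)/32$. Since $\Phi_\delta+e^{-\alpha\delta}P_\delta F=\Phi_{1+\delta}\ge F-\|f\|\delta$, inequality (2) gives
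$$P_\delta u(t+\delta,\cdot)(x)\le u(t,x)+CK\delta.\tag{10}$$

Let $w_\delta$ be the displacement over time $\delta$ of the uncontrolled diffusion started from $x$. Then $|\mathbb Ew_\delta|+\mathbb E|w_\delta|^2\le C\delta$. By semiconvexity and the Lipschitz bound in $x$, the left side of (10) is at least $u(t+\delta,x)-CK\delta$. Combined with Proposition 4.3, this yields
$$|u(t+\delta,x)-u(t,x)|\le CK\delta.$$
This proves the estimate in time. It also turns (10) into
$$\mathbb Eu(t,x+w_\delta)\le u(t,x)+CK\delta.$$

By Proposition 4.2 there is a vector $\pi$ with $|\pi|\le K$ such that
$$\varphi(w)=u(t,x+w)-u(t,x)-\pi\cdot w+K|w|^2$$
is convex and non-negative. The previous inequality gives $\mathbb E\varphi(w_\delta)\le CK\delta$. The density of $w_\delta$ is at least $\delta^{-d/2}/C$ on $\{|w|\le2\sqrt\delta\}$. If $|w|=\sqrt\delta$, then $\varphi(w)$ is at most the average of $\varphi$ over the ball of radius $\sqrt\delta$ centred at $w$. Hence
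$$\varphi(w)\le C\,\mathbb E\varphi(w_\delta)\le CK|w|^2.$$
Thus $|u(t,x+w)+u(t,x-w)-2u(t,x)|\le CK|w|^2$ for all $x$ and all small $w$. This is the required $C^{1,1}$ bound. The remaining statements follow from the properties of $F$.

(ii) The function $\mu=\alpha v-\partial_tv-Lv-f$ is bounded, locally in $t$, because $LF$ is bounded. By Itô's formula, (2) says that
$$\frac1\delta\int_0^\delta e^{-\alpha s}P_s\mu(t+s,\cdot)(x)\,ds\ge0.$$
As $\delta\to0$, the left side converges to $\mu$ in $L^1_{\rm loc}$, by the Gaussian upper bound. So $\mu\ge0$ a.e.

On $\mathcal T\cap(r,T-\Delta)$, the function $Mv$ is Lipschitz in $x$, locally uniformly in $t$. By Proposition 4.3 it is locally non-decreasing in $t$ after a linear function is added. It is therefore jointly continuous at $(t,x)$ for all $t$ outside a countable set. For $t<r$ and for $t>T-\Delta$ it equals $-\infty$.

Consequently, almost every point of $\{v>Mv\}$ lies in a small open cylinder $O$ on which $v-Mv$ is bounded below by a positive constant. Start from $(t,x)\in O$. Let $t'$ be the final time of $O$, and let $\varsigma$ be the exit time of $(s,X(s))$ from $O$. By Itô's formula and (3),
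$$\mathbb E\int_t^{\tau_1\wedge t'}e^{-\alpha(s-t)}\mu(s,X(s))ds+\mathbb E\big\{1_{\{\tau_1<t'\}}e^{-\alpha(\tau_1-t)}(v-Mv)(\tau_1,X(\tau_1))\big\}\le v(t,x)-J.$$
Both terms on the left are non-negative, so they tend to zero along a maximizing sequence of strategies. In particular $\mathbb P(\tau_1<\varsigma)\to0$. The function $\mu$ is bounded on $O$, and the law of $X$ up to $\varsigma$ does not depend on the strategy. Hence $\mathbb E\int_t^\varsigma\mu\,ds=0$. The diffusion killed on leaving a ball has a strictly positive density, so $\mu=0$ a.e. in $O$.

(iii) The semiconvex function $Mv-F$ lies below the $C^{1,1}$ function $v-F$ and touches it at the given point. It is therefore differentiable there, with the same gradient. ■

### 4.4. Sharpness

**THEOREM 4.4** *Let $0\le h\le\Delta$, $T<\infty$ and $t^*\in\mathcal R\cap(0,T)$. Let $X$ be a one-dimensional Brownian motion and let the queue be empty, with $r=0$.*

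*i) There are Lipschitz data satisfying (A2)–(A3), with compact $I$ and $\Theta$, such that for some mode, some $c_1>0$, all $x$ and all small $\varepsilon>0$,*
$$v(t^*,x)-v(t^*+\varepsilon,x)\ge c_1\sqrt\varepsilon.$$

*ii) There are Borel data satisfying (A2)–(A3) for which $v$ jumps at $t^*$.*

***Proof.*** Write $T-t^*=k\Delta+mh$ and $N=k+m$. Take $\alpha=0$, $f=0$, $\Theta=\mathbb R/\mathbb Z$ and $I=\{0,\dots,N\}\times\Theta$. The mode counts impulses and records the position at the last one:
$$\Gamma\big((x,j,y),\xi\big)=\big(x,\ (j+1)\wedge N,\ x\bmod1\big).$$
The rewards are
$$g=1_{\{j=N\}},\qquad c\big((x,j,y),\xi\big)=-\frac1{2N}-1_{\{1\le j<k\}}\,\varpi(\xi,y).$$
In (i), $\varpi$ is the distance on the circle. In (ii), $\varpi(\xi,y)=1_{\{\xi\ne y\}}$. We start with $j=0$, so that $v\le1/2$.

At time $t^*$ the value $1/2$ is attained. Place the first order immediately. For $2\le i\le k$, take $\tau_i=e_{i-1}$ and $\xi_i=X(e_{i-1})\bmod1$. Then place $m$ further orders at intervals $h$.

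Now start at $t^*+\varepsilon$. For $2\le i\le k$ put $\delta_i=(e_{i-1}-\tau_i)^+$, with $\delta_i=0$ if $\tau_i=\infty$. On $H=\{\tau_N<\infty\}$ we have $e_1\ge t^*+\varepsilon+\Delta$ and $e_k\le T-mh$. Therefore
$$\sum_{i=2}^k\delta_i\ge(k-1)\Delta-(e_k-e_1)\ge\varepsilon\quad\text{on }H.$$
In particular $H$ is empty if $k=1$.

Given $\mathcal F_{\tau_i}$, the variable $X(e_{i-1})$ is Gaussian with variance $\delta_i$. The conditional expectation of the $i$-th penalty $\varpi$ is thus at least $\omega(\delta_i)$, where $\omega(\delta)=c_1\sqrt{\delta\wedge1}$ in (i) and $\omega(\delta)=1_{\{\delta>0\}}$ in (ii). Both functions are non-decreasing and subadditive. Hence $J\le(\frac12-\omega(\varepsilon))\mathbb P(H)$, and $v(t^*+\varepsilon,x)\le(\frac12-\omega(\varepsilon))^+$. ■

For $h>0$, the data in (i) satisfy the assumptions of [17].

In the next two examples $X$ is a Brownian motion, $T=\infty$, $\alpha=1/2$, $h>0$ and $f=0$. The first impulse earns $c(x)$ and moves the mode to an absorbing value in which all rewards vanish.

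**Example** ($v$ need not be $C^2$). Let $d=1$ and $c(x)=\cos x$. Then $Mv=e^{-\Delta}\cos x$ and $v>0$. By Theorem 4.1, $v''=v$ a.e. on $\{v>Mv\}$, while $v''=(Mv)''=-v$ a.e. on $\{v=Mv\}$. The first set contains $\{\cos x\le0\}$. The second has positive measure, since $v''=v$ has no bounded positive solution on $\mathbb R$. Thus $v''/v$ takes only the values $1$ and $-1$, each on a set of positive measure, and it cannot be continuous.

**Example** (the delay is needed). Let $\Delta=0$ and $c(x)=1_{\{x=0\}}$. For $d=1$ we have $v(x)=e^{-|x|}$, which is not $C^1$. For $d=2$ we have $v=1_{\{x=0\}}$, which is not continuous.

## 5. Approximation by discrete-time problems

In this section $T=\infty$, $h>0$, $t=r=0$, and the queue is empty. Let $\Delta\le\Delta'\le\Delta+\varepsilon$ and $h\le h'\le h+\varepsilon$. Denote by $v^\varepsilon$ the value of the problem with delay $\Delta'$, lag $h'$, and ordering times restricted to $\varepsilon\mathbb N$. Its strategies can be reproduced in the original problem by placing each order $\Delta'-\Delta$ later, so $v^\varepsilon\le v$.

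Without delay, discretization need not converge for Borel data. In the last example with $d=1$, every deterministic grid gives the value $0$ at $x\ne0$.

We also consider the following alternative to (A1), in which $\|\cdot\|$ is the total variation norm.

(A1′) The space $E$ is Polish, and the uncontrolled process is a càdlàg strong Markov process with a Borel transition function such that
$$\|P_{s+\delta}(z,\cdot)-P_s(z,\cdot)\|\le K_0\,\delta/s,\qquad z\in E,\quad0<\delta\le s\le1.$$

This holds for every Feller semigroup that is analytic on $\mathcal C_0$, for instance for isotropic stable processes. It also holds for jump processes with bounded rates. Under (A1′), the controlled process is built by concatenation as in [17, 19], with randomized decisions allowed, and constants may depend on $K_0$. We use only the following property of that construction: given $\mathcal F_{s_k}$, the state $Z^-(s_{k+1})$ has law $P_{a_k}(Z(s_k),\cdot)$, and (1) holds.

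**THEOREM 5.1** *Assume (A2), $T=\infty$ and $h>0$.*

*i) Under (A1), $\ 0\le v-v^\varepsilon\le C\varepsilon$.*

*ii) Under (A1′), for all $z,z'\in E$,*
$$v(z)-v^\varepsilon(z')\le C\big(\sqrt\varepsilon+\|P_\varepsilon(z,\cdot)-P_\varepsilon(z',\cdot)\|\big).$$
*In particular $0\le v-v^\varepsilon\le C\sqrt\varepsilon$, and $v$ is continuous if the semigroup is also strong Feller.*

Under (A1′), the steering is replaced by the following estimate. Its proof uses a discrete form of Glaeser's inequality for non-negative functions [10]. Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$.

**LEMMA 5.2** *Under (A1′), for $s\le1$ and $0\le\theta\le1/4$,*
$$H^2\big(P_s(z,\cdot),P_{(1+\theta)s}(z,\cdot)\big)\le C\theta^2.$$

***Proof.*** We may assume $0<\theta\le1/20$. Let $\delta=\theta s$ and $N=\lfloor1/(2\theta)\rfloor$. For $|j|\le N$, let $\pi_j$ be the density of $P_{s+j\delta}(z,\cdot)$ with respect to a common dominating measure. For $m\le3$ we have
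$$P_{s+j\delta}(P_\delta-{\rm Id})^m=P_{s+j\delta-ms/6}\big(P_{s/6+\delta}-P_{s/6}\big)^m.$$
So the $m$-th differences of the sequence $(\pi_j)$ have $L^1$ norm at most $(6K_0\theta)^m$.

Let $G$ be the pointwise maximum of the absolute second differences. It is bounded by one of them plus the sum of the absolute third differences. Hence $\int G\le C\theta^2$.

The discrete Taylor formula gives $0\le\pi_{\pm j}\le\pi_0\pm j(\pi_1-\pi_0)+j^2G$ for $1\le j\le N$. Therefore
$$|\pi_1-\pi_0|\le\min_{1\le j\le N}\Big(\frac{\pi_0}j+jG\Big)\le2\sqrt{\pi_0G}+G+\frac{\pi_0}N.$$
Bound $(\sqrt{\pi_1}-\sqrt{\pi_0})^2$ by $|\pi_1-\pi_0|$ where $\pi_0\le G$, and by $(\pi_1-\pi_0)^2/\pi_0$ elsewhere. In both cases it is at most $C(G+\pi_0/N^2)$. Integration completes the proof. ■

***Proof of Theorem 5.1.*** Let $\ell=(h\wedge\Delta\wedge1)/2$. The values are bounded, so we may assume $\varepsilon\le\ell/12$. Given a strategy, put
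$$\psi(s)=\frac{2\varepsilon}\ell s+\sum_i\delta_i\Big\langle\frac{s-e_i+\ell}\ell\Big\rangle,\qquad\tau_i'=e_i+\psi(e_i)-\Delta',$$
where the $\delta_i\in[0,\varepsilon)$ are chosen successively so that $\tau_i'\in\varepsilon\mathbb Z$.

The intervals $[e_i-\ell,e_i]$ are disjoint, so the slope of $\psi$ lies in $[2\varepsilon/\ell,3\varepsilon/\ell]$. The time $\tau_i'$ depends only on $\tau_1,\dots,\tau_i$. Since $2\ell\le\Delta$, the restriction of $\psi$ to $[0,s+\ell]$ depends only on the orders placed by time $s$. The lower bound on the slope gives
$$\tau_{i+1}'\ge\tau_i'+h+\varepsilon,\qquad\tau_i'\ge\tau_i+\varepsilon+\psi(\tau_i+\ell).\tag{11}$$

For a standard partition of mesh at most $\ell$, set $\psi_k=\psi(s_k)$. For $m\ge1$, let $R_m$ and $R_m'$ be the sums of the terms with $s_k\in[m-1,m)$ in the old and new rewards (1). Since $h>0$, both are bounded by $Ce^{-\alpha m}$. When they are computed from the same states and actions,
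$$|R_m'-R_m|\le Ce^{-\alpha m}m\varepsilon.\tag{12}$$

(i) Use the mesh $\ell$ and Proposition 3.2. Condition (7) follows from (6) and (11). At most $Cm$ gaps begin before time $m$, so $\kappa_m\le C\varepsilon\sqrt m$. Since $R_m$ is $\mathcal F_m$-measurable,
$$|J'-J|\le C\sum_me^{-\alpha m}\big(\|D_m-1\|_1+\mathbb P(\zeta\le m)^{1/2}+m\varepsilon\big)\le C\varepsilon.$$

(ii) Use the mesh $\varepsilon$. Let $O_k$ be the list of orders placed in $(s_{k-1},s_k]$, and let $O_0$ be the list placed at time $0$. Consider the sequence
$$O_0,\ Z^-(s_1),\ O_1,\ Z^-(s_2),\ O_2,\ \dots\tag{13}$$
Choose conditional laws of each $O_k$ given the preceding terms. After a modification on null sets, they give admissible lists for every history.

Define a new strategy as follows. At time $s_k'=s_k+\psi_k$, observe the state and draw $O_k$ from its conditional law, evaluated at the states observed and the lists drawn so far. Place the orders of this list at the times $\tau_i'$. This is possible because, for an order in $O_k$, we have $s_k\le\tau_i+\varepsilon$, and so $s_k'\le\tau_i'$ by (11).

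For the new strategy, the sequence (13) has the same transition kernels as before, except that $P_{a_k}$ is replaced by $P_{(1+\theta_k)a_k}$ with $0\le\theta_k\le3\varepsilon/\ell$. By Lemma 5.2, the affinity $1-H^2/2$ of each pair of kernels is at least $1-C\varepsilon^2$. Integrating out one coordinate at a time shows that the two laws of the first $k$ steps have affinity at least $1-Ck\varepsilon^2$. Their total variation distance is therefore at most $C\varepsilon\sqrt k$.

The variable $R_m$ depends on at most $Cm/\varepsilon$ steps. Together with (12), this gives
$$|J'-J|\le C\sum_me^{-\alpha m}\big(\sqrt{m\varepsilon}+m\varepsilon\big)\le C\sqrt\varepsilon.$$

Now run the new strategy from $z'$, keeping the same conditional laws for the orders. Its first gap is deterministic and has length between $\varepsilon$ and $2\varepsilon$. So the first transition changes by at most $\|P_\varepsilon(z,\cdot)-P_\varepsilon(z',\cdot)\|$, and the first term of the reward changes by at most $C\varepsilon$. This proves the inequality.

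For a strong Feller semigroup, $z\mapsto P_\varepsilon(z,\cdot)$ is continuous in total variation, because $P_\varepsilon$ is a product of two strong Feller kernels [18, Chapter 1]. Since $v^\varepsilon\le v$, the inequality and its symmetric counterpart show that $v$ is continuous. ■

**REMARK 5.3** *The constants in Theorem 5.1 are locally uniform in $(\Delta,h)\in(0,\infty)^2$. The unrestricted value with parameters $(\Delta',h')$ lies between $v^\varepsilon$ and $v$. Hence the infinite horizon value is locally Lipschitz in the delay and the lag under (A1), and locally $\frac12$-Hölder under (A1′).*

Palczewski and Stettner [17] expected that, for continuous data, removing the lag would leave a single discontinuity, at time to maturity $\Delta$. They also expected the time discontinuities to disappear on an infinite horizon. Under (A1)–(A3), Theorem 4.1 shows that an infinite horizon has no resonant dates, even for Borel data. On a finite horizon with $h=0$ and a fixed cost, Theorems 4.1 and 4.4 show that the resonances are exactly the multiples of $\Delta$. Each can carry a failure of Lipschitz continuity for Lipschitz data, and a jump for Borel data.

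We have not addressed the existence of exactly optimal strategies for Borel data, or the regularity of the free boundary. We also do not know whether the exponent $1/2$ in Theorem 5.1(ii) can be improved.
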